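# A Square-Root Overhead for Zero-Error Stop-Feedback Transmission of Non-Equiprobable Messages Over an Unknown Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-error variable-length stop-feedback (VLSF) codes for the binary erasure channel (BEC) when one code must serve every erasure probability $p\in[0,1)$. For $2^k$ equiprobable messages, the systematic fountain scheme of Yang and Wesel needs fewer than $k+1.607$ unerased symbols on average, whatever $p$ is. We determine how far this guarantee extends to other message distributions. For any distribution on a finite set with entropy $H\ge64$ bits, and with common randomness allowed, the minimax expected number of unerased symbols is $H+R+O(\sqrt{R\ln H})$, where $R$ is an explicit function of the Rényi entropies of the message. The largest overhead at entropy $H$ is $(2+o(1))\sqrt H$, whereas full feedback costs less than one symbol. A packet whose length is uniform on $\{1,\dots,k\}$ has overhead asymptotic to $3(k/16)^{1/3}$. The converse covers all codes, linear or not. If $p$ is known, overhead $O(\log H)$ is achievable. We also exhibit a source for which every code with bounded overhead at $p=0$ has overhead linear in $H$ at each fixed $p\ge1/2$.

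## I. Introduction

With stop feedback, a transmitter sends the symbols of a fixed infinite codeword until the receiver tells it to stop. Polyanskiy *et al.* [1] formalized such schemes as VLSF codes. On a BEC they can have zero error, because the receiver can wait until only one codeword agrees with the unerased symbols. We call the expected number of unerased symbols, minus the entropy of the message, the *overhead*.

For equiprobable messages the overhead is bounded. Devassy *et al.* [2] obtained such bounds from random codes and from random linear fountain codes. Yang and Wesel [3] improved the linear bound by sending the $k$ message bits before the fountain parities. Their scheme has two attractive properties. A single design has overhead below $1.607$ at every erasure probability, and the overhead vanishes on the noiseless channel. They left open the extension of their theorem to more general message sets.

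This paper asks whether those properties survive when the messages are not equiprobable, as happens when packets have random lengths. Three known results suggest that they should.

- With full feedback, repeating each bit of a Huffman codeword until it arrives has overhead below one. This is the scheme of [2, Theorem 3]. For equiprobable messages, the full-feedback optimum is now known at every error probability [4].
- With stop feedback and error probability $\epsilon$, Kostina *et al.* [5] achieve overhead $\log(1/\epsilon)+1$ for every distribution.
- The same authors achieve zero error and bounded overhead if the transmitter has a noiseless termination symbol.

We show that neither property survives with zero error and stop feedback alone. Our contributions are as follows.

- For codes that must work at every erasure probability, we determine the minimum overhead of every finite source of entropy $H\ge64$. The result is asymptotically exact whenever the overhead is much larger than $\ln H$. The worst sources have overhead $(2+o(1))\sqrt H$.
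- We show that overhead $O(\log H)$ suffices when the erasure probability is known, or is at most a fixed $p_0<1$. In the second case this order is necessary for some sources if $p_0\ge1/2$.
- We show that the analogue of systematic transmission can fail at first order. For one source, every code with zero overhead at $p=0$ asymptotically loses at least one ninth of capacity at $p=1/2$.

We know of no earlier converse for this setting beyond the full-feedback bound, which is below one symbol. The first result also solves a search problem: identify a random element with certainty from independent, identically distributed (i.i.d.) yes/no questions. Random search goes back to Rényi [6]. The redundancy of *adaptive* search with restricted questions is studied in [7].

Section II gives definitions and earlier bounds. Section III describes our scheme and states the results, Section IV proves them, and Section V concludes.

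## II. Preliminaries

### A. Notation

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$, and $\log$ has base 2. The message $W$ has distribution $P$ on $[M]$, with $M\ge2$ and all $P(w)>0$. Let
$$\imath(w)=\log\frac1{P(w)},\qquad H=\mathbb E[\imath(W)].$$
The channel is a BEC$(p)$ with capacity $C=1-p$. Constants hidden by $O(\cdot)$ are absolute unless stated otherwise. In particular, they do not depend on $M$.

### B. Zero-Error VLSF Codes

A *column* is a map $f:[M]\to\{0,1\}$. A collection of columns *isolates* $w$ if every other message differs from $w$ in at least one of them.

**Definition 1.** A code $\mathcal C$ is a random sequence of columns $f_1,f_2,\dots$, known to both terminals and independent of $W$ and the erasures. The input at time $n$ is $f_n(W)$. The stopping time $\tau$ is the first time at which the unerased columns isolate $W$. The overhead is
$$\Delta(\mathcal C,p)=C\,\mathbb E[\tau]-H .$$

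Every message consistent with the outputs has positive posterior probability, so no zero-error decoder can stop before $\tau$. Like the scheme of [3], our codes use an infinite sequence of shared random choices. Our converses hold for any common randomness. The main quantity is
$$\Delta^*(P)=\inf_{\mathcal C}\ \sup_{0\le p<1}\Delta(\mathcal C,p).$$

Given a sequence of columns, let $N_w$ be the least $n$ such that its first $n$ columns isolate $w$. The words $(f_1(w),\dots,f_{N_w}(w))$ with $N_w<\infty$ are prefix-free, so
$$\sum_w2^{-N_w}\le1.\tag{1}$$
By Jensen's inequality, the average of $N_w$ over any $2^J$ messages is at least $J$. If $N_w$ refers to the sequence of unerased columns, Wald's identity gives
$$C\,\mathbb E[\tau\mid W=w]=\mathbb E[N_w].\tag{2}$$

### C. Previous Results for VLSF Codes Over BECs

**Theorem 1** ([3, Theorem 3 and Corollary 1]). *Let $W$ be uniform on $2^k$ messages. Systematic transmission followed by random linear fountain coding has overhead*
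$$\sum_{i=0}^{k-1}\frac{2^k-1}{2^k-2^i}\,\mathbb P[\mathrm{Bin}(k,1-p)\le i]-kp .$$
*This is zero at $p=0$ and below $1.607$ for every $p\in[0,1)$.*

For a uniform message with any $M$, the random code of [2, Theorem 7] has overhead at most 2, by a union bound. Thus $\Delta^*(P)\le2$ for every uniform $P$.

**Theorem 2** ([5, Theorem 2], specialized to the BEC). *For every $P$ and $\epsilon\in(0,1)$, there is a stop-feedback code with error probability at most $\epsilon$ and $C\,\mathbb E[\tau]\le H+\log(1/\epsilon)+1$.*

Neither construction depends on $p$. Theorem 2 gives no bound at $\epsilon=0$.

## III. Minimum Overhead of VLSF Codes Over BECs

To confirm a likely message, the receiver must rule out a large family of unlikely ones. A column that is constant on that family can do so at once, but it carries no information within the family. If a fraction $\rho$ of the columns are of this kind, about $\rho H$ symbols are wasted. A message $w$ then waits about $\rho^{-1}e^{-\rho\imath(w)}$ symbols beyond its first $\imath(w)$ for such a column. This suggests defining
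$$R(P)=\min_{\rho>0}\Big\{\rho H+\frac1\rho\,\mathbb E\big[e^{-\rho\,\imath(W)}\big]\Big\}.\tag{3}$$
The expectation equals $e^{-\rho H_\alpha(P)}$, where $H_\alpha$ is the Rényi entropy in bits of order $\alpha=1+\rho/\ln2$.

For $H\ge64$, the value $R=R(P)$ and any minimizer $\rho^*$ satisfy
$$\tfrac12\ln H\le R\le2\sqrt H,\qquad \rho^*\le \frac2{\sqrt H}\le\frac14.\tag{4}$$
The upper bounds follow by taking $\rho=H^{-1/2}$ and noting that $\rho^*H\le R$. For the lower bound, put $x=\rho^*H$. Jensen's inequality gives $R\ge x+He^{-x}/x$. If $x<\frac12\ln H$, the second term is at least $2\sqrt H/\ln H\ge\frac12\ln H$.

### A. A Fountain Scheme With Thresholds and Frozen Parities

Let $H\ge64$ and fix $\rho,\delta\in(0,1/4]$. Set
$$\Lambda=\frac{16\ln H}{\delta},\qquad\theta=\frac{\ln H}{\rho},\qquad j_0=\lceil8\Lambda\rceil,\qquad\kappa_j=\frac{24\ln j}{j}.$$
The *class* of $w$ is $j(w)=\max\{\lceil\imath(w)\rceil,j_0\}$. At most $2^j$ messages have class at most $j$. Give the messages of class $j$ distinct labels $\mathbf b(w)\in\{0,1\}^j$. For $y$ a power of two, *octave* $y$ consists of the classes in $(y/2,y]$. Only nonempty classes and octaves are considered.

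The columns are i.i.d., each generated as follows.

1. With probability $\rho$, it is a *threshold column*. Draw $X$ with $\mathbb P[X\ge x]=\min\{1,\theta/x\}$ and set $f(w)=\mathbb 1\{j(w)>X\}$.
2. Otherwise it is a *parity column*,
$$f(w)=\langle\mathbf g_{j(w)},\mathbf b(w)\rangle\oplus c_{j(w)},$$
where the vectors $\mathbf g_j$ and bits $c_j$ are independent and uniform, except for the following modifications. Independently, each class $j$ is *frozen* with probability $\kappa_j$, and each octave $y$ is frozen with probability $\Lambda/y$. A frozen class has $\mathbf g_j=\mathbf 0$. In a frozen octave, all messages send one common fair bit.

Since $j_0>2000$, all freezing probabilities are at most $1/8$. The scheme does not depend on $p$.

### B. Unknown Erasure Probability

**Theorem 3.** *There is an absolute constant $K$ such that, for every distribution $P$ on a finite set with $H\ge64$,*
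$$\big|\Delta^*(P)-R(P)\big|\le K\sqrt{R(P)\ln H}.$$

*Proof:* See Sections IV-B and IV-C. ∎

Thus $\Delta^*(P)/R(P)\to1$ whenever $R(P)/\ln H\to\infty$. The error term has the right order for uniform messages, where $R=\Theta(\ln H)$ and $\Delta^*\le2$.

**Corollary 1.** *As $h\to\infty$, the supremum over distributions on finite sets satisfies*
$$\sup_{P:\,H(P)=h}\Delta^*(P)=2\sqrt h+O\big(h^{1/4}\sqrt{\ln h}\big).$$

*Proof:* The upper bound follows from Theorem 3 and (4). For the lower bound, give one message probability $1-\beta$ and spread $\beta$ uniformly over $2^{\lceil h^2\rceil}$ others. By continuity, some $\beta\le1/h$ gives entropy $h$. Since $\rho^*\le1/4$, we have $\mathbb E[e^{-\rho^*\imath(W)}]\ge(1-\beta)^2$. Hence
$$R\ge\rho^*h+\frac{(1-\beta)^2}{\rho^*}\ge2(1-1/h)\sqrt h,$$
and Theorem 3 applies. ∎

Let $Q_k$ be the source that gives probability $1/2$ to one message, called $0$, and probability $2^{-k-1}$ to each of $2^k$ others. It models a sender that has either nothing to report or a $k$-bit packet. Its entropy is $k/2+1$. Let $L_k$ be the source that picks a length uniformly from $[k]$ and then a uniform binary string of that length.

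**Corollary 2.** *As $k\to\infty$,*
$$\Delta^*(Q_k)\sim\sqrt k,\qquad\Delta^*(L_k)\sim3\,(k/16)^{1/3}.$$

*Proof:* For $Q_k$, the objective in (3) is
$$\rho\Big(\frac k2+1\Big)+\frac{e^{-\rho}+e^{-\rho(k+1)}}{2\rho}.$$
It is at least $\sqrt{ke^{-\rho}}$, and $\rho^*\to0$. At $\rho=k^{-1/2}$ it is $(1+o(1))\sqrt k$.

For $L_k$, we have $H\sim k/2$ and
$$\mathbb E[e^{-\rho\imath(W)}]=e^{-\rho\log k}\,\frac{1-e^{-\rho k}}{k(e^\rho-1)}.$$
By (4), $\rho^*\log k\to0$. Also $\rho^*k\to\infty$, since otherwise $R\ge e^{-\rho^*H}/\rho^*$ would be of order $k$ along a subsequence. In this range the objective is asymptotic to $\rho k/2+1/(k\rho^2)$, whose minimum is $3(k/16)^{1/3}$. Now apply Theorem 3. ∎

For $n$ symbols of a fixed finite memoryless source with positive entropy, the choice $\rho=\ln H/H$ gives $R\le\ln H+o(1)$. Hence $\Delta^*=O(\log n)$ for such sources.

### C. Restricted Ranges of Erasure Probabilities

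Information about the channel reduces the overhead greatly.

**Theorem 4.** *Let $H\ge64$ and $0\le p_1\le p_0<1$. There is a code such that, for all $p\in[p_1,p_0]$,*
$$\Delta(\mathcal C,p)=O\Big(\frac{1-p_1}{1-p_0}\,\ln H\Big).$$
*In particular, overhead $O(\ln H)$ is achievable when $p$ is known.*

*Proof:* See Section IV-D. ∎

However, two erasure probabilities already rule out an extension of Theorem 1.

**Theorem 5.** *For the source $Q_k$, every code $\mathcal C$ and every $p\in[1/2,1)$,*
$$\Delta(\mathcal C,p)\ge\frac{(1-p)k}{2}\,p^{\,2\Delta(\mathcal C,0)+2}-1.$$

*Proof:* See Section IV-E. ∎

Substitution gives three consequences for $Q_k$.

- A code with zero overhead at $p=0$, such as one that sends a Huffman codeword first, has $\Delta(\mathcal C,1/2)\ge k/16-1$. Since $H=k/2+1$, its backoff from capacity is at least $1/9-o(1)$.
- For fixed $p_0\in[1/2,1)$, every code has
$$\max\{\Delta(\mathcal C,0),\Delta(\mathcal C,p_0)\}\ge(1-o(1))\frac{\ln k}{2\ln(1/p_0)}.$$
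So the order $\ln H$ in Theorem 4 is necessary on $[0,p_0]$.
- For large $k$, every code has overhead at least $\sqrt k/4$ at $p=0$ or at $p=1-k^{-1/2}$. The square-root order therefore does not require the limit $p\to1$ at fixed $k$.

## IV. Proofs

### A. Three Lemmas

We use the beta-integral identity
$$(n+1)\int_x^1\binom njq^j(1-q)^{n-j}\,dq=\mathbb P[\mathrm{Bin}(n+1,x)\le j],\qquad0\le j\le n.\tag{5}$$
For a law $\mu$ on columns, $\mathbb E_\mu$ refers to i.i.d. columns with that law. The first lemma reduces the problem to such columns.

**Lemma 1.** $H+\Delta^*(P)=\ell(P)$, *where* $\ell(P)=\inf_\mu\mathbb E_\mu[N_W]$.

*Proof:* If the columns are i.i.d., so are the unerased columns. Thus (2) gives $H+\Delta^*(P)\le\ell(P)$.

For the other direction, first fix a deterministic code. For $j\le n$, let $a_j(n)$ be the probability that a uniformly chosen $j$-subset of its first $n$ columns fails to isolate $W$. Given that the $(j+1)$th unerased symbol occurs at time $n+1$, the first $j$ unerased times form such a subset. Therefore
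$$C\,\mathbb E[\tau]=\sum_{n\ge0}\sum_{j=0}^n\binom njC^{j+1}(1-C)^{n-j}a_j(n).$$
Average over $C\in[\eta,1]$ with density $1/(C\ln(1/\eta))$. By (5), the average is at least
$$\sum_{n\ge0}\omega_n\sum_{j=0}^na_j(n),\qquad\omega_n=\frac{(1-\eta)^{n+1}}{(n+1)\ln(1/\eta)}.$$
The weights sum to one, and each tends to zero as $\eta\to0$. So the lower limit of the average is at least $\liminf_n\sum_{j\le n}a_j(n)$.

Choose a subsequence that attains this last lower limit and along which the empirical law of the first $n$ columns converges, say to $\mu$. For fixed $j$, sampling with and without replacement differ in total variation by at most $j^2/n$. Hence $a_j(n)\to\mathbb P_\mu[N_W>j]$ along the subsequence. By Fatou's lemma, the lower limit is at least $\mathbb E_\mu[N_W]\ge\ell(P)$.

For a random code, apply this to each realization and use Fatou's lemma again. The supremum over $p$ is at least every such average, which proves the claim. ∎

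The next lemma says that a dense set of words is hard to rule out. It follows from Pajor's shattering lemma [8] and a standard inequality for monotone events [9, Theorem 2.38]. We give a direct proof.

**Lemma 2.** *Let $\mathcal A\subseteq\{0,1\}^J$ be nonempty and let $b\in\{0,1\}^J$. Let $S$ contain each index independently with probability $q\le1/2$. Then*
$$\mathbb P[\text{some }a\in\mathcal A\text{ agrees with }b\text{ on }S]\ge(1-q)^{J-\log|\mathcal A|}.$$

*Proof:* The case $q=0$ is trivial. Otherwise write $1-q=2^{-\gamma}$ with $0<\gamma\le1$, and call the probability $g(\mathcal A)$. We show by induction on $J$ that $g(\mathcal A)\ge(|\mathcal A|2^{-J})^\gamma$, allowing $\mathcal A$ to be empty. The case $J=0$ is clear.

Split $\mathcal A$ according to whether the last bit equals $b_J$ or not, and delete that bit. Call the resulting sets $\mathcal A_0$ and $\mathcal A_1$, with densities $x_0$ and $x_1$. Then
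$$g(\mathcal A)=q\,g(\mathcal A_0)+(1-q)\,g(\mathcal A_0\cup\mathcal A_1)\ge qx_0^\gamma+(1-q)\max\{x_0,x_1\}^\gamma.$$
If $x_0\ge x_1$, this is at least $((x_0+x_1)/2)^\gamma$. If $x_0<x_1$, concavity gives
$$(x_0+x_1)^\gamma-x_1^\gamma\le(2x_0)^\gamma-x_0^\gamma.$$
Multiplying by $2^{-\gamma}$ gives the same bound. ∎

The last lemma says that an efficient code produces a dense set of words.

**Lemma 3.** *Fix a sequence of columns and a set $A$ of $2^J$ messages. Let $\bar N_A$ be the average of $N_a$ over $A$, and let $\mathcal A=\{(f_1(a),\dots,f_J(a)):a\in A\}$. Then*
$$J-\log|\mathcal A|\le\bar N_A-J+1.$$

*Proof:* Assume $\bar N_A<\infty$. Among messages sharing one word of $\mathcal A$, Kraft's inequality for the continuations gives $\sum2^{-(N_a-J)^+}\le1$. Summing over words and applying Jensen's inequality,
$$J-\log|\mathcal A|\le2^{-J}\sum_{a\in A}(N_a-J)^+=\bar N_A-J+2^{-J}\sum_{a\in A}(J-N_a)^+.$$
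The last term is at most one, by (1) and the inequality $t^+\le2^t$. ∎

### B. Proof of Theorem 3: Converse

By Lemma 1, it suffices to consider i.i.d. columns with $n(w)=\mathbb E[N_w]$ finite for all $w$. Fix $\delta\in(0,1/4]$ and put $\Gamma=(\ln H)/\delta$.

*Step 1: Sorting.* Number the messages so that $P$ is nonincreasing. Permuting the arguments of the columns permutes the values $n(w)$. By the rearrangement inequality, we may therefore assume that $n$ is nondecreasing.

Let $\lambda(w)=\lfloor\log w\rfloor$, so that $\lambda(w)\le\imath(w)$. As in the standard bound for one-to-one codes [10],
$$\mathbb E[\imath(W)-\lambda(W)]\le H(\lambda(W))\le\log(H+1)+\log e.\tag{6}$$
The first inequality holds because at most $2^\lambda$ messages have $\lambda(w)=\lambda$. The second is the maximum-entropy bound for a nonnegative integer with mean at most $H$.

For integers $1\le\lambda\le\log M$, define
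$$\xi_\lambda=n(2^\lambda)-\lambda,\qquad d_\lambda=\xi_\lambda+\Gamma+\frac\lambda H,\qquad\rho_\lambda=\frac{d_\lambda}\lambda.$$
By (1) and the monotonicity of $n$, we have $\xi_\lambda\ge0$. Hence $d_\lambda\ge\Gamma$ and $\rho_\lambda\ge1/H$. Finally, let $x(w)=\mathbb E[(N_w-\imath(w))^+]$.

*Step 2: Efficiency at one rank delays the likely messages.* We claim that, for all $\lambda$ and $w$,
$$x(w)\ge\frac1{\rho_\lambda}e^{-(1+4\delta)\rho_\lambda\imath(w)}-\frac1\delta.\tag{7}$$
Write $m=\imath(w)>0$. If $m\ge\delta\lambda$, the first term on the right is at most $He^{-\delta\Gamma}=1$, and (7) is trivial. So assume $m<\delta\lambda$.

Let $J=\lambda-1$ and $A=\{2^J+1,\dots,2^{J+1}\}$. Every $a\in A$ has $\imath(a)\ge\log a\ge\lambda/2$, so $w\notin A$. Also $\mathbb E[\bar N_A]\le\lambda+\xi_\lambda$. By Lemma 3, the variable $D=J-\log|\mathcal A|$ satisfies
$$\mathbb E[D]\le\xi_\lambda+2\le d_\lambda-1.$$

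Keep each of the first $J$ columns independently with probability $q\le1/2$. The kept columns form an i.i.d. sample of size $B_q\sim\mathrm{Bin}(J,q)$. They fail to isolate $w$ if some member of $A$ agrees with $w$ on all of them. Lemma 2 and Jensen's inequality therefore give, with $B_q$ independent of $N_w$,
$$\mathbb P[N_w>B_q]\ge\mathbb E[(1-q)^D]\ge(1-q)^{d_\lambda-1}.\tag{8}$$

Put $q_0=(1+\delta)m/\lambda$, so that $q_0<\delta(1+\delta)<1/2$. Let $B\sim\mathrm{Bin}(\lambda,q_0)$ be independent of $N_w$. By (5) and (8),
$$\begin{aligned}
\mathbb E[(N_w-B)^+]&\ge\sum_{j=0}^J\mathbb P[N_w>j]\,\mathbb P[B\le j]\\
&=\lambda\int_{q_0}^1\mathbb P[N_w>B_q]\,dq\\
&\ge\lambda\int_{q_0}^{1/2}(1-q)^{d_\lambda-1}dq
=\frac{(1-q_0)^{d_\lambda}-2^{-d_\lambda}}{\rho_\lambda}.
\end{aligned}$$
Here $2^{-d_\lambda}/\rho_\lambda\le H2^{-\Gamma}\le1$. Moreover,
$$\ln\frac1{1-q_0}\le\frac{q_0}{1-q_0}\le\frac{1+\delta}{1-\delta-\delta^2}\cdot\frac m\lambda\le(1+4\delta)\frac m\lambda,$$
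so $(1-q_0)^{d_\lambda}\ge e^{-(1+4\delta)\rho_\lambda m}$.

The inequality $(z-a)^+\le z^2/(4a)$, with $z=\mathbb E[B]-B$ and $a=\delta m$, gives
$$\mathbb E[(m-B)^+]\le\frac{1+\delta}{4\delta}\le\frac1{2\delta}.$$
Since $(N_w-B)^+\le(N_w-m)^++(m-B)^+$, the claim (7) follows.

*Step 3: Adding the two costs.* Let $\rho=\min_\lambda\rho_\lambda$ and $\tilde\rho=(1+4\delta)\rho$. Define
$$u(w)=\rho\lambda(w),\qquad v(w)=\tilde\rho^{-1}e^{-\tilde\rho\,\imath(w)}.$$
By (7) at a minimizing $\lambda$, we have $x(w)\ge v(w)-\Gamma$. The definition of $\rho$ and the bound $n(w)\ge n(2^{\lambda(w)})$ give
$$x(w)\ge n(w)-\imath(w)\ge u(w)-\Gamma-\frac{\lambda(w)}H-\big(\imath(w)-\lambda(w)\big).$$
This also holds when $\lambda(w)=0$.

Because $v(w)\le He^{-u(w)}$, we have $\min\{u(w),v(w)\}\le\ln H$. Hence $\max\{u,v\}\ge u+v-\ln H$. Averaging and using (6),
$$\mathbb E[x(W)]\ge\rho\,\mathbb E[\lambda(W)]+\tilde\rho^{-1}\mathbb E[e^{-\tilde\rho\,\imath(W)}]-O(\Gamma).$$
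If $\rho\le1$, then (6) and (3) show that this is at least $R/(1+4\delta)-O(\Gamma)$. If $\rho>1$, it is at least $H-O(\Gamma)\ge R-O(\Gamma)$.

Finally, (1) gives $\mathbb E[(\imath(W)-N_W)^+]\le\mathbb E[2^{\imath(W)-N_W}]\le1$. Thus $\mathbb E[N_W]-H\ge\mathbb E[x(W)]-1$, and
$$\Delta^*(P)\ge(1-4\delta)R-O\Big(\frac{\ln H}\delta\Big).$$
Take $\delta=\frac18\sqrt{(\ln H)/R}$, which is below $1/4$ by (4). This proves the converse. ∎

### C. Proof of Theorem 3: Achievability

Use the scheme of Section III-A. Fix a message $w$ of class $j$ in octave $y_0$. Call a column *free* if it is a parity column in which neither the class nor the octave of $w$ is frozen. A column is free with probability
$$\phi\ge(1-\rho)(1-\kappa_j-\Lambda/j)\ge9/16.$$
In a free column, $f(w)$ is a fair bit independent of the bits of all other classes. It differs from the bit of any given other message with probability $1/2$.

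A column *excludes* a set of messages if all of them differ from $w$ in that column. We treat the competitors of $w$ in three groups.

*1) Classes at most $j$.* These contain fewer than $2^j$ competitors. Let $L$ be the number of free columns needed to separate $w$ from all of them. The union bound gives $\mathbb P[L>i]\le2^{j-i}$, so $\mathbb E[\max\{L,j\}]\le j+2$.

Let $T_0$ be the index of the $\max\{L,j\}$th free column. Then $T_0\ge j$ and
$$\mathbb E[T_0]\le\frac{j+2}\phi\le(1+\rho+2\rho^2)j+O(\Lambda+\ln j).\tag{9}$$

*2) Classes $i$ with $j<i\le y_0$.* A column excludes class $i$ if it is free, class $i$ is frozen, and the two bits differ. This has probability $\phi\kappa_i/2\ge(6\ln i)/i$.

Let $T_1$ be the first index by which all these classes have been excluded. Since $j\ge i/2$,
$$\mathbb E[(T_1-j)^+]\le\sum_{j<i\le y_0}\frac{i}{6\ln i}\,e^{-6j(\ln i)/i}\le\sum_{i\ge2}i^{-2}\le1.\tag{10}$$

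*3) Octaves $y\ge2y_0$.* Let $T_2$ be the first index by which all these octaves have been excluded. Put
$$\sigma=\rho\min\{1,\theta/j\},\qquad r_y=\frac\Lambda{8y}.$$
A column is a threshold column with $X\ge j$ with probability $\sigma$. It is a threshold column with $X>y/2$ with probability at most $2\rho\theta/y=\delta r_y$.

Octave $y$ is excluded by any threshold column with $j\le X\le y/2$. It is also excluded by a free column in which it is frozen to the opposite bit, which has probability $\phi\Lambda/(2y)\ge2r_y$. So each column excludes octave $y$ with probability at least $\sigma-\delta r_y+2r_y\ge\sigma+r_y$.

Suppose $T_2>t$. Then either none of the first $t$ columns is a threshold column with $X\ge j$, or for some $y$ one of them is a threshold column with $X>y/2$ and none of the others excludes octave $y$. Hence
$$\mathbb P[T_2>t]\le e^{-\sigma t}+\sum_yt\,\delta r_y\,e^{-(t-1)(\sigma+r_y)}\le(1+8\delta)e^{-\sigma t}.$$
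The last step uses $e^{\sigma+r_y}\le2$ and $\sum_y tr_ye^{-tr_y}\le4$. The latter holds because $ze^{-z}\le\min\{z,1/z\}$ and $y$ runs over powers of two.

Sum over $t\ge j$, using $1/(1-e^{-\sigma})\le1+1/\sigma$. If $j\le\theta$, then $\sigma=\rho$. If $j>\theta$, then $\sigma j=\ln H$. Therefore
$$\mathbb E[(T_2-j)^+]\le3+\begin{cases}(1+8\delta)\,\rho^{-1}e^{-\rho\,\imath(w)},&j\le\theta,\\ 3j/H,&j>\theta.\end{cases}\tag{11}$$

Since $T_0\ge j$,
$$N_w\le\max\{T_0,T_1,T_2\}\le T_0+(T_1-j)^++(T_2-j)^+.$$
Now average (9)–(11) over $W$. We have $\mathbb E[j(W)]\le H+j_0+1$, and so $\mathbb E[\ln j(W)]=O(\Lambda)$ by Jensen's inequality. This yields
$$\mathbb E[N_W]-H\le\rho H+2\rho^2H+\frac{1+8\delta}\rho\,\mathbb E[e^{-\rho\,\imath(W)}]+O\Big(\frac{\ln H}\delta\Big).$$
Take $\rho=\rho^*$, for which $2\rho^2H\le8$ by (4), and take $\delta=\frac18\sqrt{(\ln H)/R}$. Lemma 1 then gives $\Delta^*(P)\le R+O(\sqrt{R\ln H})$. ∎

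### D. Proof of Theorem 4

We prepend a protected length header, an idea used with nonzero error in [5, Remark 1]. Use the scheme of Section III-A with $\rho=1/H$ and $\delta=1/4$. Before it, send
$$n_0=\Big\lceil\frac{6\ln H}{1-p_0}\Big\rceil$$
header columns. Each assigns independent fair bits to the possible values of $\min\{j(w),\lfloor H^2\rfloor+1\}$.

Suppose $w$ has class $j\le H^2$ and $p\le p_0$. The unerased header columns exclude every higher class, except with probability at most
$$(H^2+1)(1-C/2)^{n_0}\le2/H.$$
If they do, $T_0$ further unerased symbols suffice. If they do not, (10) and (11) bound the additional mean by $O(H)$, because the later columns are independent of the header. The expected addition to $T_0$ is therefore $O(1)$.

If $j>H^2$, then $j>\theta$, and (10) and (11) bound the addition by $4+3j/H$. Averaging over $W$ and using (2) and (9),
$$C\,\mathbb E[\tau]\le Cn_0+H+O(\ln H).$$
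For $p\ge p_1$ we have $Cn_0\le(1-p_1)n_0$, which proves the theorem. ∎

### E. Proof of Theorem 5

Let $A$ be the set of $2^k$ messages other than $0$. Write $\Delta_0=\Delta(\mathcal C,0)$, which we may assume finite. On the noiseless channel,
$$\tfrac12\mathbb E[N_0]+\tfrac12\mathbb E[\bar N_A]=\frac k2+1+\Delta_0.$$
Since $N_0\ge1$, we get $\mathbb E[\bar N_A]\le k+1+2\Delta_0$. By Lemma 3 with $J=k$, the variable $D=k-\log|\mathcal A|$ has $\mathbb E[D]\le2\Delta_0+2$.

On the BEC$(p)$, apply Lemma 2 with $q=1-p$ to the first $k$ bits of the codeword of message $0$. With Jensen's inequality,
$$\mathbb P[\tau>k\mid W=0]\ge\mathbb E[p^D]\ge p^{2\Delta_0+2}.$$
Also $C\,\mathbb E[\tau\mid W\in A]\ge k$, by (1) and (2). Hence
$$C\,\mathbb E[\tau]\ge\frac{Ck}2\,p^{2\Delta_0+2}+\frac k2.$$
Subtracting $H=k/2+1$ completes the proof. ∎

## V. Conclusion

The bounded overhead of systematic fountain transmission does not extend to arbitrary message distributions. For zero-error stop-feedback codes that serve every erasure probability, the overhead is given by (3) up to $O(\sqrt{R\ln H})$. In the worst case, Huffman's $H+1$ is replaced by $H+(2+o(1))\sqrt H$. Affine parities within classes, together with threshold columns, attain this limit, so nonlinear parities cannot improve its leading term.

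Two questions remain open. For a single known erasure probability we have proved only the upper bound $O(\log H)$, and have not shown that the overhead is unbounded. For memoryless sources, $R$ has the same order as the error term in Theorem 3, so there too we obtain only an upper bound.
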